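# Multiple testing of large correlation matrices under arbitrary common dynamics: the exact effective sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of a sparse $N\times N$ correlation matrix from $T$ periods of data whose time dependence is unknown. The innovations are Gaussian with a well-conditioned covariance matrix. Together with latent factors of any strength, they pass through a causal filter that is common to all units and otherwise unrestricted. Unit roots, breaks in the dynamics and common stochastic volatility are therefore allowed. We show that such a panel is worth
$$T_*\sim\frac N3\Big\{1-\big(1-T/N\big)_+^3\Big\}$$
independent observations. We construct correlation estimates that can be tested against standard normal critical values, with $T_*$ in place of $T$ and without cross-validation. The resulting multiple testing estimator attains the exact minimax constant in the Frobenius norm and the sharp threshold for support recovery. These results require $\log N$, the row sparsity and a leverage-adjusted number of factors to grow more slowly than small powers of $\min(N,T)$. Optimal rates are obtained under weaker growth conditions. Ignorance of the dynamics thus costs nothing to first order when $T/N\to0$, while an arbitrarily long panel is worth $N/3$ observations.

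**JEL Classifications:** C12, C13, C33

**Keywords:** Sparse correlation matrices, Multiple testing, Non-stationarity, Latent factors, Minimax risk

## 1 Introduction

Large correlation matrices in economics and finance are estimated from time series. Prices and output are persistent, volatility moves together across markets, and both change over the sample. These features alter the distribution of a sample correlation. For two independent random walks it does not even converge to zero (Yule (1926), Phillips (1986)).

The thresholding theory of Bickel and Levina (2008), El Karoui (2008) and Cai and Zhou (2012) concerns independent observations. Bailey, Pesaran and Smith (2015, BPS) choose the threshold by multiple testing (MT), partly because cross-validation is unreliable when the data generating process is unstable. They retain a sample correlation when its absolute value exceeds $c_p(N)/\sqrt T$, where
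$$c_p(N)=\Phi^{-1}\Big(1-\frac{p}{2f(N)}\Big).\tag{1}$$
Their theory, however, also treats the observations as a random sample. Even then, common volatility inflates the null variance of a correlation by an unknown factor $\kappa$. Their Frobenius norm result requires $f(N)$ to grow like $N^{\kappa}$, and they leave the determination of $\kappa$ open. This raises two questions. Can the critical value be fixed in advance when nothing is known about the behaviour of the data over time? If so, how much information is lost?

Earlier work restricts the time dependence. Chen, Xu and Wu (2013) and Shu and Nan (2019) threshold the sample covariance matrix, and their rates deteriorate as the dependence strengthens. Efron (2009) and Allen and Tibshirani (2012) show how row and column correlations of a data matrix interfere with one another. Zhou (2014) and Chen and Liu (2018) separate the two under spectral or sparsity conditions on the temporal covariance matrix. Kiefer (1980) leaves that matrix unrestricted but takes the units to be independent. As to latent factors, Fan, Liao and Mincheva (2013) remove strong factors by principal components. Closest in method to our work, Shah et al. (2020) show for independent observations that the projection onto their span approximates the covariance matrix up to scale, despite latent confounding, when $N$ is much larger than $T$. To our knowledge the cost of unrestricted time dependence has not been determined.

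This paper answers both questions for Gaussian innovations and dynamics that are common to all units. Put $n=\min(N,T)$ and
$$T_*=\sum_{t=1}^{n}\frac{(N-t)(N-t+1)}{N^2}=\frac N3\Big\{1-\Big(1-\frac nN\Big)^3\Big\}-\frac{n}{3N^2}.\tag{2}$$
Under the growth conditions stated below, we construct estimates $\hat\rho_{ij}$ for which $\sqrt{T_*}\hat\rho_{ij}$ is standard normal under the null, accurately enough for Bonferroni critical values. We also prove that no procedure can improve on $T_*$ uniformly over the dynamics. There is no restriction on $T/N$ beyond those conditions.

Formula (2) has a simple reading. In period $t$, learning that period's autoregressive coefficients uses $t-1$ of the $N$ cross-sectional degrees of freedom. A correlation involves two units, so a fraction of about $(1-t/N)^2$ of the period's information remains. The ratio $T_*/T$ is about $0.90$ at $T=N/10$, $0.58$ at $T=N/2$ and $1/3$ at $T=N$.

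Section 2 presents the model, the estimator and its properties. Section 3 gives the lower bounds, and Section 4 concludes. Proofs are in the Appendix and technical lemmas in the Supplementary Appendix.

**Notation:** We write $L=\log N$, and $e_i$ for the $i$th coordinate vector. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$. The spectral, Frobenius and maximum absolute row sum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The orthogonal projection onto a subspace or column space $\mathcal A$ is $P_{\mathcal A}$. Positive constants $c,C$ depend only on the constant $K$ of Assumption 1 unless stated otherwise. Limits are taken as $N,T\to\infty$ jointly. Note that $n/4\le T_*\le n$.

## 2 Regularising the correlation matrix when the dynamics are unknown

We observe $x_1,\dots,x_T\in\mathbb R^N$ generated by
$$x_t=\sum_{s=1}^{t}a_{ts}\,(\Lambda\phi_s+u_s).\tag{3}$$
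Here $u_s$ is the innovation, $\phi_s$ is a vector of latent factors with loadings $\Lambda$, and the $a_{ts}$ are scalars. The object of interest is the correlation matrix $R=(\rho_{ij})$ associated with $\Sigma=(\sigma_{ij})=\mathrm{Var}(u_s)$.

**Assumption 1** *The $u_s$ are independent $N(0,\Sigma)$ vectors. Each row of $\Sigma$ has at most $m\ge1$ non-zero off-diagonal elements, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a fixed $K>1$.*

**Assumption 2** *The $a_{ts}$ are arbitrary random variables with $a_{tt}\ne0$. The loadings and factors are jointly independent of the innovations, and $\max_i|P_\Lambda e_i|^2\le q/N$.*

The rank of $\Lambda$ is at most $q$. If the loadings are evenly spread, $q$ can be taken of the order of the number of factors. Their strength is unrestricted. We denote by $\mathcal P(m,q)$ the set of distributions satisfying Assumptions 1 and 2.

**Remark 1** *The model contains every data matrix $X=\Lambda F'+\Sigma^{1/2}Z\Psi^{1/2}$ with $\Sigma$ and $\Lambda$ as above, where $Z$ is standard Gaussian and independent of $(\Lambda,F,\Psi)$, and $\Psi$ is any positive definite $T\times T$ matrix. To see this, let $(a_{ts})$ be the Cholesky factor of $\Psi$. Intercepts and trends count as factors. A random diagonal $\Psi$ gives the multivariate $t$ observations considered by BPS. Since the $a_{ts}$ may depend on the innovations, (3) also covers common GARCH effects and endogenous switches in the dynamics. No moments of $x_t$ are required.*

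The estimator has three steps. Each uses the data only through the nested subspaces $V_t=\mathrm{span}(x_1,\dots,x_t)$, which do not depend on the $a_{ts}$.

*Step 1: preliminary estimator.* Given an integer $k\le N/2$ and a number $b\ge1$, let $M=I_N-P_{V_k}$ and $\lambda=b\sqrt{L/N}$. Compute
$$\hat v_i\in\arg\min_v\big\{\tfrac12v'Mv-e_i'v+\lambda|v|_1\big\},\qquad \hat\theta_{ij}=e_i'\hat v_j+\hat v_i'e_j-\hat v_i'M\hat v_j-e_i'e_j,\tag{4}$$
and put $\bar\sigma_{ij}=\hat\theta_{ij}/\hat\theta_{11}$. Obtain $B(k,b)$ from $(\bar\sigma_{ij})$ by setting to zero the off-diagonal elements of absolute value at most $b\sqrt{L/k}$. If the result is undefined or not positive definite, set $B(k,b)=I_N$.

The criterion in (4) is that of Liu and Luo (2015), and the bias correction is that of Janková and van de Geer (2015). Both were designed for sparse *inverse* covariance matrices. They apply here because a sparse matrix of the form $I_N+s\Sigma$ acts as an approximate inverse of $M$.

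*Step 2: efficient correction.* Let $B=B(\lceil n^{3/4}\rceil,\sqrt L)$. Apply the Gram–Schmidt procedure to $x_1,\dots,x_n$ in the inner product $x'B^{-1}y$, and call the resulting orthonormal vectors $h_1,\dots,h_n$. Set
$$\hat\Sigma=B+\frac1{T_*}\Big\{\sum_{t=1}^n(N+n+1-2t)\,h_th_t'-nB\Big\}.\tag{5}$$
Let $\hat\rho_{ij}=\hat\sigma_{ij}/\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}}$, truncated to $[-1,1]$ and set to zero if undefined.

*Step 3: multiple testing.* With $c_p(N)$ given by (1), the estimator $\tilde R$ has unit diagonal and off-diagonal elements
$$\tilde\rho_{ij}=\hat\rho_{ij}\,I\big[\sqrt{T_*}\,|\hat\rho_{ij}|>c_p(N)\big].\tag{6}$$

**Remark 2** *Estimator (5) treats the periods asymmetrically. Invariance to every invertible recombination of the periods would be too strong a requirement: when $T\ge N$, any statistic with that property is almost surely constant. The weights $N+n+1-2t$ also appear in the triangular covariance estimator of James and Stein (1961).*

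### 2.1 Theoretical properties of the estimator

We begin with the accuracy of Step 1.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold, $k\le N/2$, $mL+q=o(\sqrt{NL})$, and $b\ge b_0$ for a sufficiently large $b_0=b_0(K)$. Suppose also that*
$$\epsilon_N=\sqrt{L/k}+(b^2mL+q)/k\to0.$$
*Then for large $N$, with probability at least $1-N^{-12}$, the minimisers in (4) exist and*
$$\max_{i,j}|\bar\sigma_{ij}-\sigma_{ij}/\sigma_{11}|\le C\epsilon_N.$$

**Proof.** See Appendix. ■

**Theorem 1** *(Rates of convergence) Suppose that $m^2L+q^2/L=o(n)$. Let $\bar R$ be the correlation matrix of $B(\lfloor n/2\rfloor,b)$, where $b=b(K)$ is a sufficiently large constant. Then, uniformly over $\mathcal P(m,q)$,*
$$E\|\bar R-R\|\le Cm\sqrt{L/n},\qquad E\|\bar R-R\|_F^2\le CNmL/n.$$

**Proof.** See Appendix. ■

For $T\le N$ these are the usual rates for independent observations without factors. The exact results need a stronger growth condition.

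**Assumption 3** *$mL^{3/2}=o(n^{1/8})$ and $q=O(n^{3/8})$.*

This holds, for example, if $m$ and $q$ are bounded and $T\ge N^d$ for some $d>0$.

**Theorem 2** *(Normal approximation) Under Assumptions 1–3 there are standard normal variables $\xi_{ij}$, possibly dependent and defined on an extension of the probability space, such that with probability at least $1-N^{-10}$*
$$\max_{i\ne j}\big|\sqrt{T_*}(\hat\rho_{ij}-\rho_{ij})-(1-\rho_{ij}^2)\xi_{ij}\big|=o(L^{-1/2}).$$
*The bound on the right is deterministic and uniform over $\mathcal P(m,q)$.*

**Proof.** See Appendix. ■

Let $\rho_{\min}$ be the smallest non-zero $|\rho_{ij}|$. The true positive rate, $TPR$, is the fraction of the non-zero off-diagonal correlations that are selected.

**Theorem 3** *(Size, support recovery and Frobenius risk) Suppose that Assumption 3 holds, $p\in(0,1)$ is fixed and $1\le f(N)\le N^2$. Then, uniformly over $\mathcal P(m,q)$:*

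*(a) If $\rho_{ij}=0$, then $\Pr(\tilde\rho_{ij}\ne0)=(1+o(1))\,p/f(N)$.*

*(b) If $\sqrt{T_*}\rho_{\min}-c_p(N)\to\infty$, then $E(TPR)\to1$.*

*(c) If $mf(N)/N\to\infty$, then $E\|\tilde R-R\|_F^2\le(2+o(1))\,Nm\log f(N)/T_*$.*

**Proof.** See Appendix. ■

**Remark 3** *By part (a), $f(N)=N-1$ asymptotically controls the family-wise error rate of each row, and $f(N)=N(N-1)/2$ controls that of the whole matrix. The non-linear dependence created by common volatility does not enter the critical value, so the parameter $\kappa$ of BPS need not be estimated or even finite.*

## 3 Optimality of the estimator

Let $\mathcal P_0(m)\subset\mathcal P(m,q)$ consist of the distributions with no factors, $\Sigma=R$, and non-random coefficients with $a_{tt}=1$. The following bounds apply to all procedures. No invariance is assumed.

**Theorem 4** *(Lower bounds) Suppose that $m^2L=o(n)$.*

*(a) Every estimator $\check R$ satisfies*
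$$\sup_{\mathcal P_0(m)}E\|\check R-R\|_F^2\ge(2-o(1))\,Nm\log(N/m)/T_*.$$

*(b) Fix $\varepsilon\in(0,1)$. Suppose that a selection rule has at most $mN^{1+o(1)}$ expected false positives, uniformly over $\mathcal P_0(m)$. Then $E(TPR)\to0$ along some sequence in $\mathcal P_0(m)$ that has at least $Nm/5$ correlated pairs, all with correlation*
$$\rho=\sqrt{2(1-\varepsilon)\log(N/m)/T_*}.\tag{7}$$

*(c) If $m\le N^{1/2-\nu}$ for a fixed $\nu>0$, then every estimator satisfies $\sup_{\mathcal P_0(m)}E\|\check R-R\|\ge cm\sqrt{\nu L/n}$ for large $N$.*

**Proof.** See Appendix. ■

Hence the Frobenius rate in Theorem 1 is optimal, and so is the spectral rate when $m\le N^{1/2-\nu}$. Taking $f(N)=NL/m$ in Theorem 3 gives our main conclusion.

**Corollary 1** *(Exact effective sample size) Under Assumption 3,*
$$\inf_{\check R}\ \sup_{\mathcal P(m,q)}E\|\check R-R\|_F^2=(2+o(1))\,\frac{Nm\log(N/m)}{T_*}.$$
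*Moreover, $\sqrt{2\log(N/m)/T_*}$ is the sharp threshold on $\rho_{\min}$ for achieving $E(TPR)\to1$ with $o(Nm)$ expected false positives, uniformly over the model. Estimator (6) with $f(N)=NL/m$ attains both limits. If $m=N^{o(1)}$, so does the choice $f(N)=NL$, which requires no knowledge of $m$, $q$ or $K$.*

**Remark 4** *The least favourable distributions are autoregressions with large, time-varying coefficients. Additional restrictions on the dynamics, such as serial independence, can allow an effective sample size above $T_*$.*

## 4 Concluding Remarks

A large cross section makes it possible to regularise a correlation matrix by multiple testing without a model for the common dynamics. Under Assumptions 1–3 the conventional critical values remain valid once the sample correlations are replaced by those of (5) and $T$ is replaced by $T_*$. No procedure can guarantee a larger effective sample size.

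The analysis requires the filter to be the same for all units, and the innovations to be Gaussian up to a common scale. The exponents in Assumption 3 are not claimed to be best possible. All results are asymptotic, and we have not studied finite sample performance.

## Appendix: Mathematical proofs of theorems

Lemmas 1–5 are in the Supplementary Appendix. In the upper bounds we condition on the factors and loadings, and write $\bar q=q+L$. We use standard Gaussian concentration and singular value bounds (Vershynin (2018)). Each is applied with failure probability $O(N^{-20})$, and there are $O(N^3)$ applications. Inequalities are stated on the event that all of them hold.

**Proof of Proposition 1.** Take $U$ and $\mathcal A$ from Lemma 2 with $t=k$. Put $M_0=I_N-P_U$ and $\Pi=M_0-M$. Then $\Pi$ is a projection whose range lies in $M_0\mathcal A$.

*Two geometric bounds.* We claim that, for all $\delta,v\in\mathbb R^N$,
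$$\delta'M\delta\ge c|\delta|^2-C\sqrt{L/N}\,|\delta|_1^2,\qquad|\Pi v|\le C|P_{\mathcal A}M_0v|.\tag{8}$$
Let $Q$ and $Q_1$ project onto the orthogonal complements of $\Sigma^{-1/2}\mathcal A$ and $\Sigma^{-1/2}(\mathcal A+\mathrm{span}\,U)$, respectively. Given $\mathcal A$, $Q_1$ is a uniformly distributed projection of rank at least $N/3$ within the range of $Q$. Let $\omega\ge1/3$ be the ratio of their ranks. By Lemma 1 and polarisation, the elements of $\Sigma^{-1/2}(Q_1-\omega Q)\Sigma^{-1/2}$ are $O(\sqrt{L/N})$. Comparing distances to subspaces gives
$$\delta'M\delta\ge K^{-1}|Q_1\Sigma^{-1/2}\delta|^2,\qquad|Q\Sigma^{-1/2}\delta|^2\ge K^{-1}\big(|\delta|^2-|P_{\mathcal A}\delta|^2\big).$$
Since $|P_{\mathcal A}\delta|^2\le C(\bar q/N)|\delta|_1^2$ and $\bar q=o(\sqrt{NL})$, the first bound follows.

A uniformly distributed projection of rank at least $N/2$, restricted to a fixed subspace of dimension $o(N)$, has singular values at least $1/2$. Applying this after multiplication by $\Sigma^{-1/2}$ gives $|M_0a|\ge c|a|$ for $a\in\mathcal A$. Each unit vector in the range of $\Pi$ is thus $M_0a$ for some $a\in\mathcal A$ with $|a|\le C$. Its inner product with $v$ is $a'M_0v$, which gives the second bound.

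*A sparse approximate solution.* Fix a pair $S=\{i,j\}$. Let $e_S=(e_i,e_j)$, $U_S=e_S'U$ and $\Gamma=\Sigma e_S\Sigma_{SS}^{-1}$, and write $U=\Gamma U_S+\Xi$. The matrix $\Xi$ is independent of $U_S$ and vanishes in the rows $S$. On the other rows its columns are independent Gaussian vectors, with covariance eigenvalues in $[1/K,K]$. Hence $W=(\Xi'\Xi)^{-1}$ has eigenvalues in $[c/N,C/N]$, and $\mathrm{tr}\,W$ is of exact order $k/N$. Define
$$w=\Xi WU_S',\qquad\Theta=U_SWU_S'.$$
Given $\Xi$ and $\mathcal A$, each column of $w$ is centred Gaussian with covariance at most $(C/N)I_N$. Therefore
$$\max_{l,l'}|w_{ll'}|+\|\Gamma'w\|\le C\sqrt{L/N},\qquad\|P_{\mathcal A}w\|^2\le C\bar q/N.$$
Concentration of Gaussian quadratic forms also gives
$$\|\Theta-(\mathrm{tr}\,W)\Sigma_{SS}\|\le C\sqrt{kL}/N.\tag{9}$$

Let $G=(I_2+\Gamma'w)^{-1}$ and $v=(v_i,v_j)=e_S+\Gamma\Theta G$. Each column of $v$ has at most $2m+2$ non-zero elements. The columns of $v-(e_S-wG)=UWU_S'G$ lie in the span of $U$. Also $U'w=U_S'(I_2+\Gamma'w)$, so $U'(e_S-wG)=0$. Thus $M_0v=e_S-wG$, and by (8),
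$$e_S-Mv=wG+\Pi v,\qquad\|\Pi v\|^2\le C\bar q/N.\tag{10}$$
For $b_0$ large, the elements of $wG$ are at most $\lambda/2$ in absolute value.

*The penalised solution.* Let $F$ be the criterion in (4), and put $\mathcal E=m\lambda^2+\bar q/N$. By (10) and then (8),
$$\begin{aligned}F(v_i+\delta)-F(v_i)&\ge\tfrac12\delta'M\delta+\tfrac\lambda2|\delta|_1-\big(2\lambda\sqrt{2m+2}+|\Pi v_i|\big)|\delta|\\&\ge c|\delta|^2+\tfrac\lambda2|\delta|_1-C\sqrt{L/N}\,|\delta|_1^2-C\mathcal E.\end{aligned}$$
On the ball $|\delta|_1\le c'b$, with $c'$ small, this is at least $c|\delta|^2+\lambda|\delta|_1/4-C\mathcal E$. It is positive on the boundary, because $mL+q=o(\sqrt{NL})$ implies $\mathcal E=o(\lambda b)$. By convexity, minimisers exist and all lie in the ball. Consequently $\delta_i=\hat v_i-v_i$ satisfies
$$|\delta_i|^2+\lambda|\delta_i|_1\le C\mathcal E,\tag{11}$$
and the same holds for $j$.

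*Bias correction.* Let $\mathcal Q(v)=e_S'v+v'e_S-v'Mv-I_2$, so that $\hat\theta_{SS}=\mathcal Q(\hat v_i,\hat v_j)$. Expanding this quadratic and using (10) and (11) gives $\hat\theta_{SS}=\mathcal Q(v)+O(\mathcal E)$. Since $e_S'\Gamma=I_2$ and $e_S'w=0$,
$$\mathcal Q(v)=\Theta G+G'\Theta\Gamma'wG+v'\Pi v.$$
By (9) it follows that $\hat\theta_{SS}=(\mathrm{tr}\,W)\{\Sigma_{SS}+O(\epsilon_N)\}$. The pair $\{i,j\}$ therefore gives $\hat\theta_{ij}/\hat\theta_{ii}=\sigma_{ij}/\sigma_{ii}+O(\epsilon_N)$. The pair $\{1,i\}$ gives $\hat\theta_{ii}/\hat\theta_{11}=\sigma_{ii}/\sigma_{11}+O(\epsilon_N)$. Multiplying the two ratios completes the proof. ■

**Proof of Theorem 1.** Suppose in general that the error bound of Proposition 1 is below the threshold $b\sqrt{L/k}$. Thresholding then removes every null element and leaves an error of at most $2b\sqrt{L/k}$ in the others. If $\eta=mb\sqrt{L/k}\to0$, the result is positive definite, and
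$$\|B(k,b)-\Sigma/\sigma_{11}\|_\infty\le4\eta.\tag{12}$$

Here $k=\lfloor n/2\rfloor$, the conditions of Proposition 1 hold, and $\epsilon_N\le2\sqrt{L/k}$ eventually. The constant in that proposition does not depend on $b$, so the preceding argument applies for a large constant $b$. Hence $\bar R-R$ has at most $m$ non-zero elements per row, each $O(\sqrt{L/n})$. The exceptional event is negligible because correlations are bounded and $n\le N$. ■

**Proof of Theorem 2.** Rescaling does not change the $V_t$, so we may assume $\sigma_{11}=1$. Now $k=\lceil n^{3/4}\rceil$ and $b=\sqrt L$. Assumption 3 gives the conditions of Proposition 1 and $\epsilon_N=o(L/\sqrt k)$. Thus (12) holds with $\eta=mL/\sqrt k$.

Write
$$\Sigma^{-1/2}B\Sigma^{-1/2}=s(I_N+\Delta),\qquad\mathrm{tr}\,\Delta=0.$$
Then $s=1+O(\eta)$ and $\|\Delta\|\le C\eta$. Since (5) is homogeneous of degree one in $B$, we may use $B/s$ there without changing $\hat\rho_{ij}$. Put $z_t=\Sigma^{-1/2}u_t$. The matrix $\Delta$ is a function of $z_1,\dots,z_k$.

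Let $P_t$ project onto $\Sigma^{-1/2}V_t$, and $P_t^0$ onto $\mathrm{span}(z_1,\dots,z_t)$. Let $g$ be the unit vector in the direction $\Sigma^{1/2}y$, where $y$ is $e_i$ or $e_i+e_j$. By Lemma 1, $|P_t^0g|^2\le C(t+L)/N$.

*Removing the factors.* Take $U$ and $\mathcal A$ from Lemma 2. Let $\Pi_t$ project onto the orthogonal complement of $\Sigma^{-1/2}\mathrm{span}\,U$ within $\Sigma^{-1/2}(\mathrm{span}\,U+\mathcal A)$. Its rank is at most $2q$, and $P_t-P_t^0$ is a difference of two projections onto subspaces of its range.

The component of $g$ in $\Sigma^{-1/2}\mathcal A$ has length at most $C|P_{\mathcal A}y|\le C\sqrt{\bar q/N}$. Given $\mathcal A$, the law of $\Pi_t$ is invariant under rotations that fix $\Sigma^{-1/2}\mathcal A$ pointwise. The direction of the other component of $g$ may therefore be treated as uniform and independent of $\Pi_t$. Lemma 1 gives $|\Pi_tg|^2\le C\bar q/N$, and so
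$$|g'(P_t-P_t^0)g|+|(P_t-P_t^0)g|^2\le C\bar q/N.\tag{13}$$

*Expansion in $\Delta$.* The matrix $H_t=\Sigma^{-1/2}\sum_{l\le t}h_lh_l'\,\Sigma^{-1/2}$ is the Moore–Penrose inverse of $P_t(I_N+\Delta)^{-1}P_t$. Hence
$$g'H_tg=g'P_tg+g'P_t\Delta P_tg+O(\eta^2|P_tg|^2).$$
By (13), uniformly in $t\le n$,
$$g'H_tg=g'P_t^0g+g'P_t^0\Delta P_t^0g+O\big((\bar q+\eta\sqrt{n\bar q}+\eta^2n)/N\big).\tag{14}$$

*The linear term.* We show that
$$g'P_t^0\Delta P_t^0g=(t/N)^2g'\Delta g+O\big(\eta(k+\sqrt{nL})/N\big).\tag{15}$$
For $t\le k$ both quadratic forms are $O(\eta k/N)$, the second after multiplication by $(t/N)^2$. For $t>k$, condition on $z_1,\dots,z_k$ and put $g_1=P_k^0g$. The projection $P_t^0-P_k^0$ is uniformly distributed, with rank $t-k$, in a space of dimension $N-k$. Thus
$$P_t^0g=\alpha g+(1-\alpha)g_1+\beta\vartheta,\qquad\beta^2\le\alpha\le1,$$
where $\vartheta$ is uniform on the unit sphere orthogonal to $z_1,\dots,z_k,g$. The trace of $\Delta$ on that subspace is $O(\eta k)$. Lemma 1 gives
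$$|\alpha-t/N|\le C(k+\sqrt{nL})/N,\qquad|g_1|^2\le Ck/N,$$
$$|\vartheta'\Delta g|+|\vartheta'\Delta g_1|\le C\eta\sqrt{L/N},\qquad|\vartheta'\Delta\vartheta|\le C\eta\big(k/N+\sqrt{L/N}\big).$$
It remains to bound $g_1'\Delta g$, in which $g_1$ and $\Delta$ are dependent. By (12), $\Delta g$ is a linear combination of $g$ and the fixed vectors $\Sigma^{-1/2}e_l$, with coefficients whose absolute values sum to $O(\eta)$. The image of each of these vectors under $P_k^0$ has squared length $O(k/N)$. Hence $|g_1'\Delta g|\le C\eta k/N$. Since $\beta^2\le Cn/N$, expanding the quadratic form proves (15).

*Cancellation.* With $c_t$ as in Lemma 3,
$$\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=I_N+\Delta+T_*^{-1}\Big\{\sum_tc_tH_t-n(I_N+\Delta)\Big\}.$$
Insert (14) and (15). By Lemma 3, the coefficient of $g'\Delta g$ is $1+\{(n-T_*)-n\}/T_*=0$. Let $Y=\sum_tc_tP_t^0-nI_N$. By polarisation, element by element,
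$$\hat\Sigma=\Sigma+T_*^{-1}\Sigma^{1/2}Y\Sigma^{1/2}+O(r_N),\qquad r_N=\frac{\bar q}n+\eta^2+\eta\Big(\frac kn+\sqrt{\frac{\bar q}n}\Big).$$
Assumption 3 gives
$$\sqrt{nL}\,r_N=O\big(L^{1/2}n^{-1/8}+m^2L^{5/2}n^{-1/4}+mL^{3/2}n^{-1/8}\big)=o(1).$$

The matrix $Y$ has uniformly distributed eigenvectors and the eigenvalues $d_t$ of Lemma 3. Put $g_i=\Sigma^{1/2}e_i/\sqrt{\sigma_{ii}}$. By Lemma 4 and a Taylor expansion,
$$\hat\rho_{ij}-\rho_{ij}=T_*^{-1}\big\{g_i'Yg_j-\tfrac12\rho_{ij}(g_i'Yg_i+g_j'Yg_j)\big\}+O(r_N).$$
Let $g_\pm=(g_i\pm g_j)/|g_i\pm g_j|$ and $y_\pm=(g_+\pm g_-)/\sqrt2$. The vectors $y_\pm$ are orthonormal, and the term in braces equals $(1-\rho_{ij}^2)y_+'Yy_-$. Lemma 4 completes the proof. Truncation has no effect here, since $|\rho_{ij}|\le1-c$. ■

**Proof of Theorem 3.** We have $c_p(N)=O(\sqrt L)$. Shifting this value by $o(L^{-1/2})$ multiplies the normal tail probability by $1+o(1)$. Since $N^{-10}=o(1/f(N))$, Theorem 2 gives (a). Part (b) follows from $\sqrt{T_*}|\hat\rho_{ij}|\ge\sqrt{T_*}|\rho_{ij}|-|\xi_{ij}|-1$.

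For (c), note that $f(N)\to\infty$ and $c_p^2(N)\sim2\log f(N)$. On the event of Theorem 2,
$$\sqrt{T_*}\,|\tilde\rho_{ij}-\rho_{ij}|\le c_p(N)+|\xi_{ij}|+1.$$
The non-null elements therefore contribute at most $(1+o(1))Nmc_p^2(N)/T_*$. Each null element contributes at most
$$T_*^{-1}E\big\{(|\xi_{ij}|+1)^2\,I[|\xi_{ij}|>c_p(N)-o(L^{-1/2})]\big\}\le\frac{Cc_p^2(N)}{T_*f(N)}.$$
Their total is of smaller order because $N/f(N)=o(m)$. The exceptional event contributes at most $4N^{-8}$. ■

**Proof of Theorem 4.** We place a prior with finite support on $R$, and draw the $a_{ts}$ as in Lemma 5 with error $1/N$. Up to this error, any procedure can be reproduced from the residuals $\varepsilon_1,\dots,\varepsilon_n$ of that lemma.

*The prior.* Fix $\delta\in(0,1/2]$ and let $N_1=\lfloor N/(2m)\rfloor$. Form $m$ left groups and $m$ right groups, each of $N_1$ units. Call the first $\lfloor(1-\delta)N_1\rfloor$ units of each left group active. Independently for each left group and each right group, match the active units of the former into the latter by a uniform random injection. Matched pairs have correlation $\rho$, given by (7), and all other pairs are uncorrelated. Rows have at most $m$ non-zero off-diagonal elements and $\|R-I_N\|_\infty\le m\rho\to0$, so Assumption 1 holds.

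A *slot* is an active unit together with a right group. There are $(1-\delta+o(1))Nm/2$ slots, and each contains one correlated pair. Given all other pairs, the partner in a slot is uniform over $J\ge\delta N_1$ candidates.

*Claim.* Uniformly over slots, any data-dependent set of at most $N^{\varepsilon/8}$ units contains the true partner with probability $o(1)$.

To prove this, fix a slot with active unit $i$ and condition on the other pairs. Let $\mathbb P_j$ be the law of the residuals when the partner is $j$, with correlation matrix $R_j$. Let $\mathbb P_0$ be their law when the pair is deleted. Given the earlier residuals, observing $\varepsilon_t$ amounts to observing $u_t$ modulo $\mathrm{span}(u_1,\dots,u_{t-1})$.

Multiply by $R_j^{-1/2}$. The covariance matrices under $\mathbb P_j$ and $\mathbb P_0$ become $I_N$ and $I_N-A$, where $A$ has rank two and $\|A\|_F^2=(2+o(1))\rho^2$. In these coordinates let $Q_t$ project onto the orthogonal complement of the first $t-1$ innovations. The $t$th term of $\log(d\mathbb P_j/d\mathbb P_0)$ is
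$$\frac12\sum_\mu\Big\{\log(1-\mu)+\frac{\mu}{1-\mu}\zeta_\mu^2\Big\}.$$
Here $\mu$ runs over the non-zero eigenvalues of $Q_tAQ_t$, and under $\mathbb P_j$ the $\zeta_\mu$ are conditionally independent standard normals. The conditional mean is $\|Q_tAQ_t\|_F^2/4+O(\rho^3)$ and the conditional variance is $O(\rho^2)$.

Under $\mathbb P_j$, $Q_t$ is uniformly distributed with rank $N-t+1$. By Lemma 1, its compression to the range of $A$ is $\{1-(t-1)/N\}I_2+O(\sqrt{L/N})$, simultaneously for all $t\le n$. The conditional means therefore sum to $(1+o_p(1))T_*\rho^2/2$. The martingale remainder has variance $O(L)$. Since $\log(N/m)\ge L/2$,
$$\log(d\mathbb P_j/d\mathbb P_0)=(1-\varepsilon+o_p(1))\log(N/m)\quad\text{under }\mathbb P_j.$$
For any set $\mathcal J$ of the stated size, a change of measure now gives
$$\frac1J\sum_j\mathbb P_j(j\in\mathcal J)\le o(1)+\frac{(N/m)^{1-\varepsilon/2}N^{\varepsilon/8}}J=o(1).$$
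This proves the claim.

*Part (a).* We may take $\check R$ to be symmetric. In each slot let $\mathcal J=\{j:|\check\rho_{ij}|>\delta\rho\}$. If $|\mathcal J|>N^{\varepsilon/8}$, the squared error in the slot exceeds $\rho^2$ for large $N$. If the true partner is not in $\mathcal J$, the squared error is at least $(1-\delta)^2\rho^2$. By the claim, one of these events occurs with probability $1-o(1)$. Summing over the slots and their transposes gives a Bayes risk of at least $(1-o(1))(1-\delta)^3Nm\rho^2$. Now let $\delta$ and $\varepsilon$ decrease to zero.

*Part (b).* Take $\delta=1/2$. By the bound on false positives, the expected fraction of slots with more than $N^{\varepsilon/8}$ selected pairs tends to zero. Together with the claim, this shows that the prior average of $E(TPR)$ tends to zero. Some member of $\mathcal P_0(m)$ in the support of the prior does no better than this average.

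*Part (c).* Take $\delta=1/2$ and redefine $\rho$ by $4n\rho^2=\nu L$. Multiply all correlations of each active unit by an independent random sign. Reveal $u_1,\dots,u_n$, which determine the residuals.

Fix an active unit $i$ and condition on the pairs and signs of the others. Let $R_0$ be the matrix with the pairs of unit $i$ deleted. Then $R=R_0+e_ia'+ae_i'$, with $a=\pm\rho\sum_{l=1}^me_{j_l}$. The $j_l$ are independent, and each is uniform over $J\ge N/(5m)$ candidates in its own group.

Fix the sign and let $\tilde a$ be an independent copy of $a$. As in Cai and Zhou (2012), Gaussian integration shows that the likelihood ratio of the mixture against $R_0$ has second moment $E(1-a'R_0^{-1}\tilde a)^{-n}$. Since $\|R_0^{-1}\|_\infty\le2$, the vector $\psi=R_0^{-1}\tilde a/\rho$ has $\max_j|\psi_j|\le2$ and $|\psi|_1\le2m$. The second moment is thus at most
$$E\prod_{l=1}^m e^{2n\rho^2|\psi_{j_l}|}\le\exp\big(me^{4n\rho^2}/J\big)\le\exp(5N^{-\nu})\to1.$$
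The mixtures for the two signs therefore merge in total variation. Any estimate of the row sum over the right groups, which is $\pm m\rho$, has error at least $m\rho$ with probability at least $1/2-o(1)$. Finally,
$$\|\check R-R\|\ge\frac1N\sum_{i\text{ active}}\Big|\sum_{j\text{ right}}(\check\rho_{ij}-\rho_{ij})\Big|,$$
and there are $(1/4+o(1))N$ active units. ■

## Supplementary Appendix: Technical lemmas

### A.1 Statement of technical lemmas

Here "with high probability" means with probability $1-O(N^{-20})$.

**Lemma 1** *Let $\vartheta$ be uniform on the unit sphere of a space of dimension $d\in[N/3,N]$, and let $A$ be a fixed symmetric operator on that space. With high probability,*
$$|\vartheta'A\vartheta-\mathrm{tr}A/d|\le C\big(\|A\|_F\sqrt L+\|A\|L\big)/N.$$
*In particular, if $g$ is a fixed unit vector and $P$ is a uniformly distributed projection of rank $t$, then $|g'Pg-t/d|\le C(\sqrt{tL}+L)/N$ with high probability.*

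**Lemma 2** *Suppose that Assumptions 1 and 2 hold, $q=o(N)$ and $t\le n$. Conditionally on the factors and loadings, there is a matrix $U$ with between $t-q$ and $t$ independent $N(0,\Sigma)$ columns, and a subspace $\mathcal A$ independent of $U$, such that:*

*(a) both $V_t$ and $\mathrm{span}(u_1,\dots,u_t)$ contain $\mathrm{span}\,U$ and are contained in $\mathrm{span}\,U+\mathcal A$;*

*(b) $\dim\mathcal A\le2q$ and, with high probability, $\max_i|P_{\mathcal A}e_i|^2\le C\bar q/N$.*

**Lemma 3** *Let $c_t=2$ for $t<n$ and $c_n=N-n+1$. For $t\le N$ let $d_t=\sum_{t\le s\le n}c_s-n$, so that $d_t=N+1-2t$ for $t\le n$ and $d_t=-n$ otherwise. Then $\sum c_t\le2N$, $|d_t|\le N$, and*
$$\sum c_t\frac tN=n,\qquad\sum c_t\frac{t^2}{N^2}=n-T_*,\qquad\sum d_t=0,\qquad\sum d_t^2=N^2T_*.$$

**Lemma 4** *Suppose that $L=o(n)$. Let $Y=ODO'$, where $D=\mathrm{diag}(d_t)$ and $O$ is a uniformly distributed orthogonal matrix. For fixed orthonormal $y_1,y_2$ there is a standard normal $\xi$ such that, with high probability,*
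$$|y_1'Yy_1|\le C\sqrt{nL},\qquad|y_1'Yy_2-\sqrt{T_*}\,\xi|\le CL.$$

**Lemma 5** *Suppose that there are no factors. Let $\varepsilon_t$ be the residual from the orthogonal projection of $u_t$ on $\mathrm{span}(u_1,\dots,u_{t-1})$. Fix $N$, $T$, a finite set of positive definite matrices $\Sigma$, and $\epsilon>0$. There is a distribution for the $a_{ts}$, independent of the innovations and with $a_{tt}=1$, and a randomised function of $(\varepsilon_1,\dots,\varepsilon_n)$, neither depending on $\Sigma$, with the following property. For each $\Sigma$ in the set, the law of this function is within $\epsilon$ of the law of $(x_1,\dots,x_T)$ in total variation.*

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Write $\vartheta=z/|z|$ with $z$ standard Gaussian. The deviation equals $z'\{A-(\mathrm{tr}A/d)I\}z/|z|^2$. Apply Bernstein's inequality for weighted sums of chi-squared variables to the numerator and the denominator. The second statement follows by rotational invariance. ■

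**Proof of Lemma 2.** Since $(a_{ts})$ is triangular and invertible, $V_t$ is the column space of $\Lambda(\phi_1,\dots,\phi_t)+(u_1,\dots,u_t)$. The first matrix has rank $r\le q$. Multiply on the right by an orthogonal matrix that makes all but its first $r$ columns vanish. This turns $(u_1,\dots,u_t)$ into $(U^\circ,U)$, where $U^\circ$ has $r$ columns and all columns are again independent $N(0,\Sigma)$. Set $\mathcal A=\mathrm{span}(\Lambda,U^\circ)$. Independence, part (a) and the bound on the dimension are immediate.

Let $U^\perp=(I_N-P_\Lambda)U^\circ$, so that $P_{\mathcal A}=P_\Lambda+P_{U^\perp}$. With high probability the smallest singular value of $U^\perp$ is at least $c\sqrt N$, and every row of $U^\perp$ has squared length at most $C\bar q$. This gives (b). ■

**Proof of Lemma 3.** We have $\sum c_tt=n(n-1)+(N-n+1)n=Nn$, which gives the first and third identities. The sum $\sum c_tt(N-t)$ equals $N(N-1)$ when $n=1$. It increases by $(N-n)(N-n-1)$ when $n$ increases by one. By (2) it therefore equals $N^2T_*$, which gives the second identity. Finally, $\sum_{t\le s}d_t=s(N-s)$ for $s\le n$, so
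$$\sum_td_t^2=\sum_sc_s\sum_{t\le s}d_t=N^2T_*.\qquad■$$

**Proof of Lemma 4.** Represent $O'y_1$ as $\vartheta$, uniform on the sphere. Represent $O'y_2$ as $z^\perp/|z^\perp|$, where $z$ is an independent standard Gaussian vector and $z^\perp=z-\vartheta\vartheta'z$. Lemmas 1 and 3 give
$$|\vartheta'D\vartheta|\le C\sqrt{nL},\qquad|D\vartheta|^2=NT_*\big\{1+O(\sqrt{L/n})\big\}.$$
The first bound is the first assertion. Let $a=D\vartheta-(\vartheta'D\vartheta)\vartheta$ and $\xi=a'z/|a|$, which is standard normal. Then $y_1'Yy_2=\xi|a|/|z^\perp|$. With high probability $|a|/|z^\perp|=\sqrt{T_*}\{1+O(\sqrt{L/n})\}$ and $|\xi|\le C\sqrt L$. The second assertion follows. ■

**Proof of Lemma 5.** Let $X_{(t)}$ have columns $x_1,\dots,x_{\min(t-1,N)}$. Set $x_1=u_1$ and
$$x_t=X_{(t)}\gamma_t+u_t,\qquad t\ge2,$$
where the $\gamma_t\sim N(0,s_t^2I)$ are independent of each other and of the innovations. This has the form (3) with $a_{tt}=1$. Let $\beta_t$ be the least squares coefficient of $u_t$ on $X_{(t)}$. Then
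$$x_t=X_{(t)}(\gamma_t+\beta_t)+\varepsilon_t,\tag{16}$$
where $\varepsilon_t=0$ for $t>N$.

The vector $\beta_t$ is a function of the innovations and of $\gamma_2,\dots,\gamma_{t-1}$. We can therefore choose $s_2,s_3,\dots$ in turn so that $E\min(1,|\beta_t|/s_t)\le\epsilon/T$ for every $\Sigma$ in the finite set. Now replace $\gamma_t+\beta_t$ by $\gamma_t$ in (16), successively for $t=T,T-1,\dots,2$. Given the innovations and the earlier coefficients, each replacement shifts a $N(0,s_t^2I)$ vector by $\beta_t$. It thus changes the joint law by at most $\epsilon/T$ in total variation. After all replacements, the recursion uses only the residuals and the independent vectors $\gamma_t$. It is the required randomised function. ■
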